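# A SHARP LIMIT ON THE NUMBER OF FITTED BREAKS IN PIVOTAL INFERENCE FOR FAILURE RATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Banerjee (2008) showed that the likelihood ratio statistic for a monotone failure rate at a point has a universal limit $\mathbb D$, and argued that the limit survives the estimation of one turning point. We determine how many order restrictions can be removed before it is lost. Starting from a working shape, we delete the $k$ restrictions whose removal gives the largest likelihood, and compute the statistic with these breaks held fixed. Follow-up is finite, and the hazard is bounded and continuously differentiable near the point, with a nonzero slope in the working direction. If $k\to\infty$ and $k=o(n^{1/3})$, the limit is still $\mathbb D$, whatever the true shape elsewhere. If the log hazard has bounded variation and $k=o(n)$, the condition $k=o(n^{1/3})$ is also necessary. Once $k$ is at least of order $n^{1/3}$, intervals of nominal error $\alpha$ have limiting error at least $\alpha^{3/5}$ for all small $\alpha$, and their relative length is at least of order $(k/n)^{1/2}$.

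*Key words and phrases:* Asymptotic pivot, likelihood ratio statistic, piecewise monotone hazard, right censoring, sharp threshold, spiking.

## 1. Introduction

A failure rate often follows a simple trend with interruptions. A component wears out, but its risk drops at each overhaul. The risk after surgery declines, but may rise when a medication is withdrawn. An analyst who does not know when such interruptions occur can fit a hazard that follows the trend except at a certain number of breaks, and let the likelihood locate them.

This raises a difficulty for inference. An order restricted estimator spikes on both sides of a break, and the likelihood places superfluous breaks where the spikes are most pronounced. Confidence intervals are then computed from the same data in a model selected for its noise.

We find the order of magnitude at which this starts to matter. At a point where the hazard is smooth and moves in the assumed direction, a growing number $k=o(n^{1/3})$ of fitted breaks leaves the limit distribution of the likelihood ratio unchanged. The breaks even make the global shape assumption unnecessary. Under a mild global regularity condition, and for $k=o(n)$, no larger order is possible: the usual calibration becomes anticonservative at high confidence levels, even if the true hazard is monotone.

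## 2. Background

Huang and Wellner (1995) obtained the cube root limit theory for a monotone hazard under right censoring. Banerjee (2008) proved that the likelihood ratio statistic converges to the variable $\mathbb D$ of Banerjee and Wellner (2001). For unimodal and U-shaped hazards he cut the sample at one estimated turning point, which is held fixed under the null hypothesis. The turning point is harmless because it converges to a location away from the point of interest. The same reasoning appears for densities in Wegman (1970) and Bickel and Fan (1996). It does not apply to superfluous breaks, which estimate nothing.

Later work provides pivots for the Cox model (Nane (2015)), monotone densities (Groeneboom and Jongbloed (2015)), the mode of a log-concave density (Doss and Wellner (2019)) and multiple isotonic regression (Deng, Han and Zhang (2021)). In each case the shape class is fixed.

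For a growing number of pieces, the closest result is that of Minami (2020). In Gaussian regression with $k$ increasing pieces and bounded total rise, the minimax squared error is of order $n^{-2/3}\vee(k/n)\log(en/k)$. Risk bounds over this class therefore lose the cube root rate beyond $k\asymp n^{1/3}/\log n$, and they do not describe the distribution at a point. Local results exist for total variation penalties and taut strings (Mammen and van de Geer (1997), Davies and Kovac (2001)), but those estimators solve convex problems. We know of no pointwise limit theorem, or lower bound, for a growing number of breaks chosen by maximum likelihood.

Section 3 states our results, Section 4 discusses their scope, and the Appendix contains the proofs. We first recall the limit variable. Let $W$ be two-sided standard Brownian motion and put $\mathbb X(z)=W(z)+\beta z^2$, with $\beta>0$. Let $g$ be the slope of the greatest convex minorant of $\mathbb X$. Define $g^0$ by taking minorants separately on the two half-lines, and truncating the slope from above at zero on the left and from below at zero on the right.

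**Lemma 2.1** (Banerjee and Wellner (2001)). *The distribution of $\mathbb D=\int\{g^2-(g^0)^2\}\,dz$ does not depend on $\beta$.*

We also need to know that $\mathbb D$ has a lighter tail than $\chi_1^2$. The following bound is proved in the Appendix.

**Lemma 2.2.** $\limsup_{z\to\infty}z^{-1}\log P(\mathbb D\ge z)\le-0.85$.

## 3. The Likelihood Ratio Method with Breaks

**The model.** We observe $n$ independent copies of $(T,\delta)=(X\wedge Y,1\{X\le Y\})$. The lifetime $X$ is absolutely continuous with hazard $\lambda$. The censoring time $Y$ is independent of $X$ and has distribution function $K$. Write $\overline H(t)=P(T>t)$, and let $r_n(t)$ be the number at risk at time $t$.

Let $U_1<\dots<U_d$ be the observed failure times, with $U_0=0$. Call $(U_{j-1},U_j]$ *cell* $j$, and let $x_j$ be the integral of $r_n$ over it. A hazard equal to $\lambda_j$ on cell $j$ has log-likelihood, up to time $U_d$,

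$$\ell_n=\sum_{j=1}^d(\log\lambda_j-\lambda_jx_j).$$

This is the criterion of Banerjee (2008), except that we allow jumps only at failure times.

**Working shapes and breaks.** A *working shape* divides the cells into consecutive runs, each labelled increasing or decreasing. It may depend on the data in any way. Monotone fits have one run, and Banerjee's unimodal and U-shaped fits have two.

A *break* at $b$ deletes the restriction between $\lambda_b$ and $\lambda_{b+1}$ within a run. Choose any set of $k$ breaks for which the maximized $\ell_n$ is largest. The breaks divide the runs into *pieces*.

Let cell $m$ contain the point of interest $t_0$, and put $\theta_0=\lambda(t_0)$. With the pieces held fixed, let $\log\xi_n(\theta)$ be the decrease in the maximum of $\ell_n$ caused by requiring $\lambda_m=\theta$. For $q>0$, the set $\{\theta:2\log\xi_n(\theta)\le q\}$ is an interval $[\underline\theta_n(q),\overline\theta_n(q)]$. These objects are well defined with probability tending to one under the conditions below. Let $q_\alpha$ be the $1-\alpha$ quantile of $\mathbb D$.

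We use the following conditions.

(i) $\tau=\inf\{t:\overline H(t)=0\}$ is finite, $\lambda$ is bounded on $[0,\tau]$, $0<t_0<\tau$, and $K$ is continuous at $t_0$.

(ii) $\lambda$ is continuously differentiable near $t_0$, and $\lambda'(t_0)\ne0$.

(iii) With probability tending to one, the cells meeting some fixed neighborhood of $t_0$ lie in one run, whose label agrees with the sign of $\lambda'(t_0)$.

(iv) $\log\lambda$ has bounded variation on $[0,\tau]$.

**Theorem 3.1.** *Assume* (i)–(iii). *Let $k$, which may depend on the data, satisfy $k\to\infty$ and $k/n^{1/3}\to0$ in probability. Then $2\log\xi_n(\theta_0)\to_d\mathbb D$, and $\overline\theta_n(q)-\underline\theta_n(q)=O_p(n^{-1/3})$ for each $q>0$.*

**Theorem 3.2.** *Assume* (i)–(iv). *Let $k=k_n$ be nonrandom, with $k=o(n)$ and $\liminf k/n^{1/3}>0$. Then*

$$\liminf_{z\to\infty}\ \frac1z\log\ \liminf_{n\to\infty}P\{2\log\xi_n(\theta_0)>z\}\ge-\frac12. \tag{3.1}$$

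*Consequently, for all sufficiently small $\alpha>0$,*

$$\liminf_{n\to\infty}P\{\theta_0\notin[\underline\theta_n(q_\alpha),\overline\theta_n(q_\alpha)]\}\ge\alpha^{3/5}. \tag{3.2}$$

*Moreover, for each $q>0$,*

$$(k/n)^{1/2}\big/\log\{\overline\theta_n(q)/\underline\theta_n(q)\}=O_p(1). \tag{3.3}$$

The proofs apply along subsequences, so the two theorems and Lemma 2.2 give the following.

**Corollary 3.3.** *Assume* (i)–(iv), *and let $k=k_n\to\infty$ be nonrandom with $k=o(n)$. Then $2\log\xi_n(\theta_0)\to_d\mathbb D$ if and only if $k=o(n^{1/3})$.*

**Remark.** Theorem 3.1 does not require the working shape to be correct away from $t_0$. It also permits any rule for selecting $k$ between, say, $\log n$ and $n^{1/3}/\log\log n$.

Theorem 3.2 applies in the most favorable circumstances, such as $\lambda(t)=e^t$ with uniform censoring and an increasing working shape. By (3.3), no fixed critical value restores the cube root rate when $k/n^{1/3}\to\infty$.

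**Idea of the proofs.** Breaks compete for locations, and a location receives one only if it offers a gain in likelihood above a common price. Near $t_0$ there are about $n^{1/3}$ blocks of $n^{2/3}$ cells, whose best gains are independent and identically distributed up to bounded errors. If $k=o(n^{1/3})$, the block at $t_0$ is outbid.

Otherwise, with probability bounded away from zero, two breaks isolate a short piece with $t_0$ near its end. Rescaling the exposures there does not alter the gains that isolate it, and this produces a chi-square tail.

We never compute the distribution of the best gain. Comparing a maximum with independent copies of itself is in the spirit of Dekking and Host (1991).

## 4. Conclusion

Under the stated conditions, $n^{1/3}$ is the exact order of the number of fitted breaks at which the pivot is lost. Three questions remain. The bound (3.2) concerns small $\alpha$ and does not quantify the error at the 95% level. Our statistic holds the breaks fixed, and relocating them under the null hypothesis gives a different statistic. Finally, each piece inherits its direction from the working shape; we have not treated a likelihood search over the directions of all the pieces.

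## Appendix

Rescale time so that $\theta_0=1$. We take $\lambda'(t_0)>0$. In the opposite case, and within any decreasing run, the cells are read from right to left. The probabilistic facts below hold for either reading.

An *interval* $I=[u,v]$ has integer endpoints, consists of cells $u+1,\dots,v$, and has length $|I|=v-u$. Intervals are called disjoint if they share no cell. We write w.h.p. for "with probability tending to one". For a positive sequence $x$, put

$$S_s(i)=\sum_{j\le i}(e^sx_j-1),\qquad \Omega_x(I)=\max_{i,i'\in I}|S_0(i)-S_0(i')|.$$

### A.1. Reduction to exponential variables

A counting process with a continuous compensator, run on the clock of that compensator, is a stopped unit Poisson process (Andersen, Borgan, Gill and Keiding (1993), Section II.5). Hence, on an enlarged probability space, the variables $E_j=\int_{U_{j-1}}^{U_j}r_n\lambda$ begin an infinite i.i.d. standard exponential sequence. The terms after the $j$th are independent of the history up to $U_j$. We have $x_j=E_j/\rho_j$, where $\rho_j$ is a weighted average of $\lambda$ on cell $j$. Let $\omega(I)$ be the oscillation of $\log\rho_j$ over the cells of $I$.

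Put $V(t)=\int_0^t\lambda\overline H$ and $m_0=\lfloor nV(t_0)\rfloor$. The empirical version of $V$ has uniform error $O_p(n^{-1/2})$, so $m-m_0=O_p(n^{1/2})$. The function $\psi=\lambda\circ V^{-1}$ is Lipschitz near $V(t_0)$, and its derivative at that point is $2\beta=\lambda'(t_0)/\overline H(t_0)$.

Take $\mathcal N=[m_0-\lceil c_0n\rceil,m_0+\lceil c_0n\rceil]$ with $c_0>0$ small. Then $\mathcal N$ lies in an increasing run w.h.p., and

$$\max_{j\in\mathcal N}|\rho_j-\psi(j/n)|=O_p(n^{-1/2}). \tag{A.1}$$

We use three further facts.

**(F1)** For each $B$ there is $C_B$ such that the following holds w.h.p. If $l\le Bn^{2/3}$, $I\subset\mathcal N$ and $|I|\le2l$, then $\omega(I)\le \min(1,C_B/\sqrt l)$. If also $m\in I$, then $\max_I|\log\rho_j|\le C_B/\sqrt l$. This is immediate from (A.1).

**(F2)** With $s=yn^{-1/3}$ and $i=m_0+\lfloor zn^{2/3}\rfloor$,

$$n^{-1/3}\{S_s(i)-S_s(m_0)\}\to_d yz-\mathbb X(z)$$

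locally uniformly in $(y,z)$. For bounded $y$, the left side is at most $O_p(1)-\beta z^2/2$, uniformly over $i\in\mathcal N$.

To see this, write $e^sx_j-1=(E_j-1)+E_j(e^s/\rho_j-1)$. Apply Donsker's theorem, and Kolmogorov's inequality on dyadic ranges of $z$, to the first term. Apply (A.1) and the strong law of large numbers to the second.

**(F3)** Let $a_n\to\infty$ be integers with $a_n=O(n^{2/3})$, and let $\pi\in(0,1)$. There is a random interval of length $a_n$ whose $E_j$ are i.i.d. standard exponential and which has $(\pi+o_p(1))a_n$ cells to the left of $m$.

Indeed, start the interval at the index of the first failure after $t_0-\pi a_n/\{n\overline H(t_0)\}$. This is a stopping index, and its distance from $m$ is binomial with mean $(1+o(1))\pi a_n$.

### A.2. The gain from a break

We use the classical description of an isotonic fit by its level sets (see Robertson, Wright and Dykstra (1988)). Up to a constant,

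$$\log\lambda_j-\lambda_jx_j=\int^{\log\lambda_j}(1-e^sx_j)\,ds.$$

For an increasing sequence on $[u,v]$, the set $\{j:\lambda_j>e^s\}$ has the form $\{i+1,\dots,v\}$, and it contributes $S_s(i)-S_s(v)$ to the integrand. The largest maximizer of $S_s$ is nondecreasing in $s$. Thus the likelihood can be maximized one level at a time.

First let $[u,v]$ be the piece containing cell $m$. The constraint $\lambda_m=\theta$ requires $i\ge m$ for $s>\log\theta$ and $i<m$ for $s<\log\theta$. Therefore

$$\log\xi_n(\theta)=\int_{\hat s}^{\log\theta}Z(s)\,ds,\qquad Z(s)=\max_{m\le i\le v}S_s(i)-\max_{u\le i<m}S_s(i), \tag{A.2}$$

where $Z$ is continuous and increasing, with zero $\hat s$.

Next, for $b\in I=[u,v]$, put

$$L_s=\max_{u\le i\le b}S_s(i)-S_s(b),\qquad R_s=\max_{b\le i\le v}S_s(i)-S_s(b).$$

Comparing the fits with and without a break at $b$, level by level, shows that the break raises the log-likelihood on $I$ by

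$$\Delta_x(b;I)=\int_{-\infty}^{\infty}(L_s\wedge R_s)\,ds.$$

Put $G_x(I)=\max_b\Delta_x(b;I)$. Since $L_s$ decreases and $R_s$ increases in $s$, the integrand is at most

$$h_x(b;I):=L_0\vee R_0\le\Omega_x(I).$$

A subscript $E$ denotes the same quantities computed from $(E_j)$.

**Lemma A.1.**

(a) *$\Delta_x(b;I)$ is nondecreasing in $I$, and is unchanged when all the $x_j$ in $I$ are multiplied by one constant.*

(b) *If $\omega=\omega(I)\le1$, then*

$$|\Delta_x(b;I)-\Delta_E(b;I)|\le2\omega\Big\{h_E(b;I)+2\omega\sum_IE_j\Big\}\le6\omega\,\Omega_E(I)+4\omega^2|I|.$$

(c) *If $I'=[b-l,b+l]\subset I$ and $h_x(b;I)\vee\Omega_x(I')\le a\le l/2$, then*

$$\Delta_x(b;I)\le\Delta_x(b;I')+6a^2/l.$$

**Proof.** Part (a) follows from the integral formula.

For (b), rescale so that $|\log\rho_j|\le\omega$. Then $L_s^x\le L^E_{s-\omega}$ and $R_s^x\le R^E_{s+\omega}$. For each $t>0$, the interval $\{s:L_s^x\wedge R_s^x>t\}$ is thus at most $2\omega$ longer than its counterpart for $E$. It is empty when $t\ge h_x$. Integrating over $t$ gives $\Delta_x\le\Delta_E+2\omega h_x$, and the same holds with $x$ and $E$ exchanged. Finally, $h_x\le h_E+2\omega\sum_IE_j$ and $\sum_IE_j\le|I|+\Omega_E(I)$.

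For (c), use primes for quantities on $I'$. If $s\ge3a/l$, then $e^s\ge(l+a)/(l-a)$. The $r\ge l$ cells immediately to the left of $b$ have total exposure at least $r-a$, so their sum of $1-e^sx_j$ is nonpositive. Hence $L_s=L'_s\le a$, while $R'_s\ge e^s(l-a)-l\ge a$. The two integrands therefore agree.

If $s\le-3a/l$, then in the same way $R_s=R_s'\le a$ and $L'_s\ge l-e^s(l+a)\ge a$, so they agree again. On the remaining range, of length $6a/l$, they differ by at most $a$. ∎

For the intervals in (F1), part (b) gives a constant $C_B'$ with

$$|G_x(I)-G_E(I)|\le C_B'\{1+\Omega_E(I)/\sqrt l\}. \tag{A.3}$$

Write $G(N)=G_E([0,N])$. The next lemma says that any level reached with fixed probability can be exceeded on a shorter interval, by a path that never rises much above its starting value.

**Lemma A.2.** *Given $p,\epsilon,\eta\in(0,1]$ and $A>0$, there is $c>0$ such that the following holds for all large $N$ and every $\mu$ with $P\{G(N)\ge\mu\}\ge p$. Let $I=[0,\lfloor\epsilon N\rfloor]$ and $\Sigma(i)=\sum_{j\le i}(E_j-1)$. With probability at least $c$,*

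$$G_E(I)\ge\mu+A\Big\{1+\frac{\Omega_E(I)}{\sqrt N}\Big\},\qquad \max_I\Sigma\le\eta\sqrt N,\qquad \Sigma(|I|)\ge-\eta\sqrt N.$$

**Proof.** Extend $(E_j)$ to negative indices. By Donsker's theorem we can fix $\zeta\in(0,\epsilon/9)$ with the following property. For $l=\lfloor\zeta N\rfloor$, with probability at least $1-p/2$, every subinterval of $[-N,2N]$ of length $3l$ has $\Omega_E\le\eta\sqrt N/3$. On this event $\Omega_E([-N,2N])/\sqrt N$ is bounded by a constant.

If also $G(N)\ge\mu$, Lemma A.1(a) and (c) show that some $[(i-1)l,(i+2)l]$, with $0\le i\le N/l$, has $G_E\ge\mu-C_1$ for a constant $C_1$. By a union bound, a given interval $I_2$ of length $3l$ satisfies

$$G_E(I_2)\ge\mu-C_1,\qquad\Omega_E(I_2)\le\eta\sqrt N/3$$

with probability bounded away from zero.

Place $I_2$ in the middle of $I$, and fix $D>3$. On the left flank, require the centered partial sums to stay within $\eta\sqrt N/3$ of the straight line from $0$ to $-D\sqrt N$. On the right flank, restart the sums and require the same for the line from $0$ to $D\sqrt N$. By independence, Donsker's theorem and the full support of Wiener measure, all these requirements hold together with probability bounded away from zero. They imply the two assertions about $\Sigma$, and also $\Omega_E(I)\le(D+2)\sqrt N$.

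Let $b$ attain $G_E(I_2)$. At both ends of $I$, $\Sigma$ exceeds $\Sigma(b)$ by at least $(D-1)\sqrt N$. For $|s|\le D/(4\sqrt N)$ and large $N$, multiplying the $E_j$ by $e^s$ changes any sum within $I$ by at most $D\sqrt N/3$. On this range of $s$, the integrand of $\Delta_E(b;I)$ is therefore at least $(2D/3-1)\sqrt N$, while that of $\Delta_E(b;I_2)$ is at most $\sqrt N$. Elsewhere the first integrand still dominates the second. Thus

$$G_E(I)\ge\mu-C_1+D(D/3-1),$$

which exceeds $\mu+A(D+3)$ when $D$ is large. ∎

### A.3. The price of a break

Let $\gamma_n$ be the largest gain available from adding one break to the fitted set.

**Lemma A.3.**

(a) *An interval within a run whose best gain exceeds $\gamma_n$ has a break in its interior.*

(b) *Each break has gain at least $\gamma_n$ in the union of its two adjacent pieces.*

(c) *Under* (i), *$k\gamma_n=O_p(n)$.*

**Proof.** Part (a) follows from Lemma A.1(a).

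For (b), replace the given break by the best additional one. By Lemma A.1(a), removing the old break does not reduce the gain of the new one. Optimality of the fitted set gives the claim.

For (c), remove the breaks one at a time. Each removal costs at least $\gamma_n$. The initial log-likelihood is at most

$$-\sum_j\log x_j\le\sum_{j\le n}|\log E_j|+n\log\sup_{[0,\tau]}\lambda=O_p(n).$$

The final one is at least its value at $\lambda_j\equiv1$, which is at least $-n\tau$. ∎

**Lemma A.4.** *Assume* (i)–(iii). *Given $p,B,C>0$, there is $c>0$ with the following property. If $l=l_n\to\infty$, $l\le Bn^{2/3}$, $kl\le cn$ w.h.p., and $P\{G(l)\ge\mu_n\}\ge p$, then $\gamma_n\ge\mu_n+C$ w.h.p.*

**Proof.** The interval $\mathcal N$ contains at least $c_0n/l\to\infty$ disjoint intervals of length $l$. Apply Lemma A.2 to each, with $N=l$, $\epsilon=\eta=1$ and $A=C+C_B'$, and let $c'$ be the resulting probability bound. By independence and (A.3), w.h.p. at least $c'c_0n/(2l)$ of them have $G_x\ge\mu_n+C$. If $c<c'c_0/2$, one of these has no interior break. Now use Lemma A.3(a). ∎

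**Lemma A.5.** *Under the conditions of Theorem 3.2, let $N=2\lceil8n/k\rceil$ and let $\mu_n^+$ be a $0.9$ quantile of $G(N)$. There is a constant $C_2>0$ such that $\gamma_n\le\mu_n^++C_2$ w.h.p.*

**Proof.** Take every second break, together with its two adjacent pieces. This gives at least $k/2$ disjoint intervals, each with best gain at least $\gamma_n$. Their lengths sum to at most $n$. Their oscillations $\omega$ sum to at most the total variation $\Lambda$ of $\log\lambda$. Hence at least $k/4$ of them satisfy

$$|I|\le N/2,\qquad\omega(I)\le8\Lambda/k. \tag{A.4}$$

Call an interval *exceptional* if $\Omega_E>7\sqrt N$, or if $G_E>\mu_n^+$ in either direction of reading. Any interval containing an exceptional one is exceptional. An interval of length $N$ is exceptional with probability at most $0.3$, by Kolmogorov's inequality and the choice of $\mu_n^+$.

Every interval in (A.4) lies in a window $[iN/2,iN/2+N]$ with $0\le i\le2n/N\le k/8$. Let $Q_i$ be the largest number of disjoint exceptional intervals in window $i$. Scan the window from the left, restarting whenever an exceptional interval is completed. The strong Markov property gives $P(Q_i\ge r)\le0.3^r$.

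Thus the $Q_i$ have means below $1/2$ and bounded variances, and they are 1-dependent. By Chebyshev's inequality, $\sum Q_i<k/4$ w.h.p. Some interval in (A.4) is then not exceptional, and Lemma A.1(b) gives

$$\gamma_n\le\mu_n^++42(8\Lambda/k)\sqrt N+2(8\Lambda/k)^2N.$$

The last two terms are bounded, because $N/k^2=O(n/k^3)=O(1)$. ∎

### A.4. Proofs of the main results

**Proof of Theorem 3.1.** Write $J_B=[m_0-\lceil Bn^{2/3}\rceil,m_0+\lceil Bn^{2/3}\rceil]$. Fix $B,\varepsilon>0$. By (F2), for any sufficiently large $C$ we can choose $B'>B$ so that, with $\sigma=Cn^{-1/3}$, the following two statements hold with probability at least $1-\varepsilon$ for large $n$:

$$S_s(i)<\min_{J_B}S_s\quad\text{for all }|s|\le\sigma\text{ and }i\in\mathcal N\setminus J_{B'}; \tag{A.5}$$

$$\text{on }\mathcal N,\ S_\sigma\text{ is maximized to the right of }J_B,\text{ and }S_{-\sigma}\text{ to the left.} \tag{A.6}$$

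*Step 1: distant cells are irrelevant.* We claim that w.h.p. the inequality in (A.5) also holds at every $i\notin\mathcal N$ belonging to a piece that meets $J_B$.

Suppose it fails at such an $i$, for some $|s|\le\sigma$. Let $b$ be the endpoint of $\mathcal N$ between $i$ and $J_B$. By (F2), w.h.p. $S_s(b)\le\min_{J_B}S_s-cn$, for a constant $c>0$ and all $|s|\le\sigma$. For a new break at $b$ in this piece, we then have $L_s\wedge R_s\ge cn$.

For $a>0$ we have $R_{s+a}\ge R_s$. Also $L_{s+a}\ge L_s-(e^a-1)n$, because the cells attaining $L_s$ satisfy $\sum e^sx_j\le n$. Integrating over a short fixed range of $a$ gives $\gamma_n\ge c'n$ for a constant $c'>0$. Since $k\to\infty$, Lemma A.3(c) shows that this has probability tending to zero.

*Step 2: there is no break in $J_B$.* Suppose $b\in J_B$ is a break, and let $I$ be the union of its adjacent pieces. Compare the integrands of $\Delta_x(b;I\cup J_{B'})$ and $\Delta_x(b;J_{B'})$.

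By (A.5), Step 1 and monotonicity in $s$, they have the same $L_s$ for $s\ge-\sigma$ and the same $R_s$ for $s\le\sigma$. By (A.6), both equal $L_s$ for $s\ge\sigma$, and both equal $R_s$ for $s\le-\sigma$. Hence they agree everywhere. Lemma A.3(b) and (A.3) now give

$$\gamma_n\le G_x(J_{B'})\le G_E(J_{B'})+O_p(1).$$

Let $\mu_n$ be a $1-\varepsilon$ quantile of $G_E(J_{B'})$. Since $k|J_{B'}|=o_p(n)$, Lemma A.4 gives $\gamma_n-\mu_n\to\infty$ in probability. The probability of a break in $J_B$ is therefore at most $2\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, it tends to zero for every $B$.

*Step 3: the limit.* By Step 2, applied with $B'$, the piece containing cell $m$ contains $J_{B'}$ w.h.p. By (A.5) and Step 1, the maxima in (A.2) are attained in $J_{B'}$ when $|s|\le\sigma$. Thus (F2) gives, locally uniformly in $y$,

$$n^{-1/3}Z(yn^{-1/3})\to_d\mathcal Z(y):=\sup_{z\ge0}\{yz-\mathbb X(z)\}-\sup_{z\le0}\{yz-\mathbb X(z)\}.$$

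The limit is continuous and nondecreasing, and tends to $\pm\infty$ as $y\to\pm\infty$. By (A.2), both endpoints of the confidence interval are $1+O_p(n^{-1/3})$, and

$$\log\xi_n(1)\to_d\Phi:=\int_0^\infty\mathcal Z(y)_-\,dy+\int_{-\infty}^0\mathcal Z(y)_+\,dy. \tag{A.7}$$

It remains to identify $\Phi$. For $y>0$, let $z(y)$ and $z^0(y)$ maximize $yz-\mathbb X(z)$ over $\mathbb R$ and over $[0,\infty)$, respectively. For almost every $y$, these are the left endpoints of $\{g>y\}$ and $\{g^0>y\}$. The function $\mathcal Z_-$ is the difference of the two maxima, has derivative $z(y)-z^0(y)$ almost everywhere, and vanishes for large $y$. Integration by parts gives

$$\int_0^\infty\mathcal Z_-\,dy=\int_0^\infty y\{z^0(y)-z(y)\}\,dy=\frac12\int\{g_+^2-(g^0_+)^2\}\,dz.$$

Negative levels give the corresponding identity for negative parts. Hence $2\Phi=\mathbb D$, and Lemma 2.1 completes the proof. ∎

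**Proof of Theorem 3.2.** Take $N$, $\mu_n^+$ and $C_2$ from Lemma A.5. Then $N\to\infty$ and $N\le Bn^{2/3}$ for some $B$. Fix $\eta\in(0,1/10)$. For an $\epsilon\in(0,1)$ to be chosen, put $l=\lfloor\epsilon N\rfloor$ and $l'=\lfloor\eta\epsilon N\rfloor$. Let $\mu_n^-$ be a median of $G(l)$.

*Step 1: isolating a piece.* By (F3), there is an interval $J$ with i.i.d. $E_j$, made up of consecutive intervals $J^1,J^2,J^3$ of lengths $l',l,l'$, such that $m$ lies $(2\eta+o_p(1))l$ cells before the right end of $J^2$. Let $J^\circ$ be $J^2$ with $l'$ cells removed from each end.

Let $\mathcal A$ be the set of values of $(E_j)_{j\in J}$ that meet two requirements.

- On $J^2$, we have $G_E\le\mu_n^-$ and $\Omega_E\le4\sqrt l$.
- On each of $J^1$ and $J^3$, the conclusion of Lemma A.2 holds with level $\mu_n^+$, length fraction $\eta\epsilon$, tolerance $\sqrt\epsilon/2$ in place of that lemma's $\eta$, and $A=C_2+C_B'+1$.

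The first requirement has probability at least $1/4$, by Kolmogorov's inequality. By independence, $\liminf P(\mathcal A)>0$.

On $\mathcal A$, apart from an event of vanishing probability, (A.3) with $l=N$ and Lemma A.5 give $G_x(J^1)>\gamma_n$ and $G_x(J^3)>\gamma_n$. So both intervals contain breaks.

The path restrictions in $\mathcal A$ also give

$$h_E(b;J)\le6\sqrt l\quad(b\in J^2),\qquad\Big|\sum_J(E_j-1)\Big|\le6\sqrt l. \tag{A.8}$$

For $b\in J^\circ$, Lemma A.1(c) yields $\Delta_E(b;J)\le\mu_n^-+216\,l/l'$. The first inequality of Lemma A.1(b), together with (F1) and (A.8), then gives

$$\Delta_x(b;J)\le\mu_n^-+C_3$$

for large $n$, where $C_3$ depends on $\eta$ but not on $\epsilon$.

Since $kl\le17\epsilon n$ for large $n$, Lemma A.4 lets us fix $\epsilon$ so that $\gamma_n>\mu_n^-+C_3$ w.h.p. A break in $J^\circ$ would have both adjacent pieces inside $J$, contradicting Lemma A.3(b). Thus on $\mathcal A$, apart from an event of vanishing probability, the piece containing cell $m$ satisfies

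$$J^\circ\subset[u,v]\subset J. \tag{A.9}$$

*Step 2: rescaling.* For fixed $t>0$, put $E_j'=e^{t/\sqrt l}E_j$, and let $\mathcal A_t$ be the event that $(E'_j)_{j\in J}\in\mathcal A$. Gains within $J$ are invariant under this rescaling, and the bounds on $\gamma_n$ hold w.h.p. without any conditioning. So (A.9) also holds on $\mathcal A_t$, apart from an event of vanishing probability.

A change of variables, (A.8), and the inequalities $a-a^2/2\le1-e^{-a}\le a$ give

$$P(\mathcal A_t)=\mathbb E\Big[1_{\mathcal A}\exp\Big\{-\frac{t|J|}{\sqrt l}+(1-e^{-t/\sqrt l})\sum_JE_j\Big\}\Big]\ge P(\mathcal A)\exp\Big\{-\frac{|J|t^2}{2l}-6t\Big\}. \tag{A.10}$$

*Step 3: the statistic on $\mathcal A_t$.* Let $s=(t-y)/\sqrt l$ with $0\le y\le t$, so that $e^sx_j=e^{-y/\sqrt l}E_j'/\rho_j$. By (F1) and (A.8), replacing the $\rho_j$ by $1$ changes any increment of $S_s$ within $J$ by at most $4C_B\sqrt l$.

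Let $u_0$ be the left end of $J^\circ$, so that $m-u_0=(1-3\eta+o_p(1))l$. Applying the restrictions defining $\mathcal A$ to $E'$, we get

$$\max_{m\le i\le v}S_s(i)-S_s(m)\le(6+4C_B)\sqrt l,$$

$$S_s(u_0)-S_s(m)\ge\{(1-4\eta)y-4-4C_B\}\sqrt l.$$

Hence $-Z(s)\ge\{(1-4\eta)y-C_4\}\sqrt l$, with $C_4=10+8C_B$. By (A.2),

$$2\log\xi_n(1)\ge2\int_0^{t/\sqrt l}Z(s)_-\,ds\ge(1-4\eta)t^2-2C_4t.$$

Since $|J|/l\to1+2\eta$, this bound and (A.10) show that the left side of (3.1) is at least $-(1+2\eta)/\{2(1-4\eta)\}$. Letting $\eta\downarrow0$ proves (3.1).

By Lemma 2.2, $q_\alpha\le1.18\log(1/\alpha)$ for small $\alpha$. Applying (3.1) at $z=1.18\log(1/\alpha)$ bounds the left side of (3.2) below by $\alpha^{0.59+o(1)}$. This proves (3.2).

*Step 4: length.* By (F3), take $2M$ consecutive intervals of length $N$, with i.i.d. $E_j$ and with $m$ within $o_p(N)$ of their midpoint. On each of them, the event of Lemma A.2 with level $\mu_n^+$, length fraction and tolerance $1$, and $A=C_2+C_B'+1$ has probability at least some $c>0$ not depending on $M$. These events are independent, and each forces a break as in Step 1. Therefore

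$$\limsup_nP(v-u>2MN)\le2(1-c)^{M-1},$$

so $v-u=O_p(n/k)$.

Since $Z(\hat s)=0$, some $i'<m$ maximizes $S_{\hat s}$ over $[u,v]$. For $m\le i\le v$ this gives $\sum_{j=i'+1}^ie^{\hat s}x_j\le i-i'$, and hence $Z(\hat s+a)\le(e^a-1)(v-u)$ for $a\ge0$. By (A.2), $\log\xi_n(e^{\hat s+a})\le(v-u)a^2$ for $0\le a\le1$. Thus

$$\log\{\overline\theta_n(q)/\underline\theta_n(q)\}\ge\min\big[1,\{q/(2(v-u))\}^{1/2}\big],$$

which proves (3.3). ∎

**Proof of Lemma 2.2.** Take $\beta=1/2$, and let $\Phi(w)$ be the functional in (A.7) with $\mathbb X(z)=w(z)+z^2/2$. It is continuous on the space of continuous paths with $w(0)=0$ and $w(z)=o(|z|)$ at infinity, under the norm $\sup|w(z)|/(1+|z|)$. Schilder's theorem on this space (Deuschel and Stroock (1989), Section 1.3) states that, for closed $F$,

$$\limsup_{x\to\infty}x^{-1}\log P(x^{-1/2}W\in F)\le-\inf_F\mathcal I,\qquad\mathcal I(w)=\tfrac12\int(w')^2.$$

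Replacing $w$ by $c^2w(\cdot/c)$ multiplies both $\Phi$ and $\mathcal I$ by $c^3$. Hence $P(\mathbb D\ge2x)=P\{\Phi(x^{-1/2}W)\ge1\}$. It suffices to prove that $\kappa\Phi(w)\le\mathcal I(w)$ for $\kappa=1.7$.

Assume $\Phi(w)>0$ and $\mathcal I(w)<\infty$. By reflection and scaling we may suppose $\mathcal Z(1)=0$. Then $\Phi=\Phi_1-\Phi_2$, where $\Phi_1$ and $\Phi_2$ are the integrals over $y\in[0,1]$ of the suprema over $z\le0$ and over $z\ge0$, respectively.

The first supremum is at most $\int_{-\infty}^0(w'+z-y)_+\,dz$. Also $\int_0^1(a-y)_+\,dy=\max_{0\le r\le1}(ra-r^2/2)$. For $0\le r\le1$,

$$\kappa\{r(w'+z)-r^2/2\}-(w')^2/2\le\kappa r\{(\kappa-1)r/2+z\}\le\kappa\{(\kappa-1)/2+z\}_+.$$

Therefore

$$\kappa\Phi_1-\tfrac12\int_{-\infty}^0(w')^2\le\frac{\kappa(\kappa-1)^2}{8}.$$

In the second supremum choose $z=\{(1+\kappa)y-\kappa\}_+$. With $r(z)=(1-z)/(1+\kappa)$, Fubini's theorem gives $\Phi_2\ge\int_0^1r\{(\kappa+\frac12)r-w'\}\,dz$. Completing the square,

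$$-\kappa\Phi_2-\tfrac12\int_0^\infty(w')^2\le-\frac{\kappa(\kappa+1)}2\int_0^1r^2\,dz=-\frac{\kappa}{6(1+\kappa)}.$$

Adding the two bounds at $\kappa=1.7$ gives $\kappa\Phi-\mathcal I\le1.7\,(0.49/8-1/16.2)<0$. ∎
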